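\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,url}

\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\dH}{\Delta H}
\newcommand{\J}{\mathrm{J}}
\newcommand{\pd}{\noindent\hspace{2em}{\itshape Proof: }}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\begin{document}

\begin{frontmatter}

\title{Reduced-Rank Estimation for Perturbed Stochastic Linear Model:
A Short Proof of Sharp Mean-Square-Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reduced-rank estimators are a common safeguard against errors in the matrix $H$
of the linear model $\mathbf{y}=H\mathbf{x}+\sqrt{\ep}\,\mathbf{n}$. The main
theorem of Piotrowski and Yamada (2016) bounds the effect of perturbed singular
vectors of $H$ on the mean-square-error (MSE) of the reduced-rank minimum MSE
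(MMSE) and truncated SVD estimators. It also gives a condition under which rank
reduction does not increase the MSE of the MMSE estimator. Their proof controls
the angles and signs of singular vectors through theorems of Wedin and Dopico.
We prove the whole theorem without estimating any angle or sign, by summing one
scalar inequality over the spectrum of a symmetric matrix. The argument needs
weaker hypotheses, and it gives bounds that are smaller by a factor of at least
$2m$, where $m$ is the number of parameters. A two-dimensional example shows
that the constant in the new bounds is optimal.
\end{abstract}

\begin{keyword}
reduced-rank estimation \sep model mismatch \sep singular value decomposition
\sep Jordan--Wielandt matrix
\end{keyword}

\end{frontmatter}

\section{Introduction}
Estimating a random vector $\mathbf{x}$ from an observation
$\mathbf{y}=H\mathbf{x}+\sqrt{\ep}\,\mathbf{n}$ is a basic task of signal
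processing. When the array response matrix $H$ is known, the best linear
solution in terms of mean-square-error (MSE) is the linear minimum MSE (MMSE)
estimator. An estimator built from an inexact matrix $H+\dH$ carries no such
guarantee.

A standard remedy is to restrict the rank of the estimator
\cite{Scharf1991,Hua2001}; see \cite{Chong2022} for a discussion of rank
constraints and numerical conditioning. Piotrowski and Yamada \cite{PY} analyzed
this remedy for ill-conditioned $H$ and high signal-to-noise ratio. They first
treated a simplified model in which only the singular values of $H$ are
perturbed. Their main result \cite[Th.1]{PY} shows that the MSE of the
reduced-rank MMSE and truncated singular value decomposition (SVD) estimators
changes little when the singular vectors are perturbed as well, and it compares
the MMSE estimator with its reduced-rank version. Their proof, which is the only
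one we know of, locates the perturbed singular values by a result of Stewart
\cite{Stewart1979}. It then bounds the angles between true and perturbed singular
vectors by Wedin's theorem \cite{Wedin1972}, and matches the signs of left and
right vectors by Dopico's theorem \cite{Dopico2000} and a case distinction.
Finally, it derives entrywise bounds for two orthogonal matrices and inserts
them separately into the diagonal and off-diagonal parts of a double sum.

We replace this chain by one short lemma, which bounds the contribution of a
singular triplet to the MSE directly. Apart from the SVD, the proof uses only
Weyl's inequality and the eigenvectors of the Jordan--Wielandt matrix of $H$.
The device of summing a scalar quadratic inequality over a spectrum is
classical. It underlies the Kato--Temple inequality \cite{Kato1949} and the
single-vector case of the $\sin\theta$ theorem \cite{DavisKahan1970}, and Cape,
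Tang and Priebe \cite{Cape2017} applied the Kato--Temple method to singular
values through the same matrix. What we add is a scalar inequality fitted to the
MSE, and an identity that separates the MSE from its transposed counterpart.

Section \ref{prelim} fixes the notation, and Section \ref{gap} states the
hypothesis. Section \ref{generic} recalls the claims of \cite[Th.1]{PY}, presents
our results and shows that they are sharp. Section \ref{numerical} revisits the
numerical example of \cite{PY}, and Section \ref{conclusion} sums up. The proofs
are in \ref{pd_lemma} and \ref{pd_theorem}. The two textbook facts they use are
stated and verified in \ref{known}.

\section{Preliminaries} \label{prelim}
\subsection{Stochastic Linear Model}
We keep the setting of \cite{PY}. Let
\begin{equation} \label{model}
  \mathbf{y}=H\mathbf{x}+\sqrt{\ep}\,\mathbf{n},\qquad \ep>0,
\end{equation}
where $\mathbf{x}$ and $\mathbf{n}$ are uncorrelated zero-mean random vectors
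with covariance matrices $I_m$ and $I_n$. The true matrix $H$ and the available
matrix $H+\dH$ belong to $\mathbb{R}^{n\times m}$ and have rank $m$. Their SVDs
are
\[
  H=M\Gamma N^t,\qquad H+\dH=U\Sigma V^t,
\]
with singular values $\ga_1>\dots>\ga_m>0$ and $\si_1>\dots>\si_m>0$,
respectively. The columns of $M,N,U,V$ are written $m_j,n_j,u_j,v_j$, and
\[
  k_{i,j}=u_i^tm_j,\qquad l_{j,i}=n_j^tv_i.
\]
The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and
$\|\cdot\|_F$.

\subsection{Linear Estimators and Their Mean-Square-Error}
All estimators in this paper have the form
\begin{equation} \label{W}
  W=\sum_{i=1}^m w_iv_iu_i^t
\end{equation}
with real weights $w_i$. Fix $1\leq r<m$ and put $x_i=\si_i/(\si_i^2+\ep)$. The
MMSE, reduced-rank MMSE and truncated SVD estimators built from $H+\dH$ have the
following weights.
\begin{center}
\begin{tabular}{l|cc}\toprule
  Estimator & $w_i$ for $i\leq r$ & $w_i$ for $i>r$\\ \midrule
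  $W_{MMSE}$ & $x_i$ & $x_i$\\
  $W_{r-MMSE}$ & $x_i$ & $0$\\
  $W_{r-SVD}$ & $\si_i^{-1}$ & $0$\\ \bottomrule
\end{tabular}
\end{center}

In model (\ref{model}), the MSE of $W\mathbf{y}$ is
$\J(W)=\mathbb{E}\|W\mathbf{y}-\mathbf{x}\|^2=\|I_m-WH\|_F^2+\ep\|W\|_F^2$.
We have $W^tv_i=w_iu_i$, and $\|A\|_F^2=\sum_i\|A^tv_i\|^2$ for every matrix $A$
with $m$ rows. Hence
\begin{equation} \label{J}
  \J(W)=\sum_{i=1}^m\left[\|v_i-w_iH^tu_i\|^2+\ep w_i^2\right].
\end{equation}
The simplified model of \cite[Sec.4]{PY} has the true matrix $U\Gamma V^t$ in
place of $H$. Then $H^tu_i$ becomes $\ga_iv_i$, and the MSE becomes
\begin{equation} \label{J0}
  \J_0(W)=\sum_{i=1}^m\left[(1-w_i\ga_i)^2+\ep w_i^2\right].
\end{equation}
In \cite{PY}, $\J$ and $\J_0$ are denoted by ${}_{(5)}\J$ and ${}_{(4)}\J$.

\section{Separation of Singular Values} \label{gap}
Following \cite{PY}, define
\[
  \de_1=|\si_1-\ga_2|,\qquad
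  \de_i=\min\{|\si_i-\ga_{i-1}|,\,|\si_i-\ga_{i+1}|\},\quad i=2,\dots,r,
\]
and
\[
  \rho_i=1-\frac{\|\dH\|_2^2}{\de_i^2},\qquad i=1,\dots,r.
\]
Our only hypothesis is that every $\rho_i$ is positive, that is,
\begin{equation} \label{hyp}
  \|\dH\|_2<\de_i,\qquad i=1,\dots,r.
\end{equation}

\begin{remark} \label{original}
  The hypotheses of \cite[Th.1]{PY} are that $\rho_i>1/2$ for $i\leq r$ and that,
  for some $\kappa>1$, the true and perturbed models are ill-conditioned with high
  signal-to-noise ratio in the following sense \cite[Def.2]{PY}:
  \begin{enumerate}
  \item $\ga_r>\|\dH\|_2$, and the intervals
    $[\ga_i-\|\dH\|_2,\ \ga_i+\sqrt{2}\|\dH\|_2]$, $i\leq r$, are disjoint,
  \item $\ga_i,\si_i>\kappa\sqrt{\ep}$ for $i\leq r$,
  \item $\ga_i,\si_i\leq\sqrt{\ep}$ for $i>r$.
  \end{enumerate}
  The condition $\rho_i>1/2$ alone implies (\ref{hyp}).
\end{remark}

\section{Bounds for Generic Perturbations} \label{generic}
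\subsection{Objectives} \label{objectives}
Under the hypotheses of Remark \ref{original}, \cite[Th.1]{PY} makes three claims.
\begin{enumerate}
\item The reduced-rank MMSE estimator satisfies
  \begin{equation} \label{claim1}
    |\J(W_{r-MMSE})-\J_0(W_{r-MMSE})|\leq
    2\sum_{i=1}^r\sum_{j=1}^m(1-\rho_i)(x_i\ga_j+1)^2.
  \end{equation}
\item The truncated SVD estimator satisfies
  \begin{equation} \label{claim2}
    |\J(W_{r-SVD})-\J_0(W_{r-SVD})|\leq
    2\sum_{i=1}^r\sum_{j=1}^m(1-\rho_i)(\si_i^{-1}\ga_j+1)^2.
  \end{equation}
\item One has $\J(W_{MMSE})\geq\J(W_{r-MMSE})$ whenever
  \begin{equation} \label{claim3}
    \sum_{i=r+1}^m\sum_{j=1}^m(x_i\ga_jk_{i,j}-l_{j,i})^2
    +\ep\sum_{i=r+1}^mx_i^2\geq m-r.
  \end{equation}
\end{enumerate}
We prove all three assuming only (\ref{hyp}).

\subsection{Results}
The following lemma compares the $i$-th terms of (\ref{J}) and (\ref{J0}).

\begin{lemma} \label{key}
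  Let $i\in\{1,\dots,r\}$, $\|\dH\|_2<\de_i$ and $0\leq w\leq\si_i^{-1}$. Then
  \begin{equation} \label{keyeq}
    \left|\,\|v_i-wH^tu_i\|^2-(1-w\ga_i)^2\right|
    \leq\frac{\|\dH\|_2^2}{\de_i^2}=1-\rho_i.
  \end{equation}
\end{lemma}
\pd See \ref{pd_lemma}.

\medskip
Summation over $i$ leads to the main result.

\begin{theorem} \label{main}
  Assume (\ref{hyp}). Let $W$ be of the form (\ref{W}), with
  $0\leq w_i\leq\si_i^{-1}$ for $i\leq r$ and $w_i=0$ for $i>r$. Then
  \begin{equation} \label{maineq}
    |\J(W)-\J_0(W)|\leq\sum_{i=1}^r(1-\rho_i).
  \end{equation}
  In particular, (\ref{claim1}) and (\ref{claim2}) hold, even with their right-hand
  sides divided by $2m$. Moreover, $\J(W_{MMSE})\geq\J(W_{r-MMSE})$ if and only if
  (\ref{claim3}) holds.
\end{theorem}
\pd See \ref{pd_theorem}.

\begin{remark}
  The last assertion rests on an identity that already appears in the proof in
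  \cite{PY}. The perturbation theory there serves to establish (\ref{claim1}) and
  (\ref{claim2}), and this is the part that Lemma \ref{key} replaces. Unlike those
  two bounds, (\ref{maineq}) does not contain the products $w_i\ga_j$, which can be
  as large as $\ga_1/\si_r$.
\end{remark}

\subsection{Case Study: Rotation of a $2\times2$ Matrix $H$}
We show that (\ref{maineq}) fails for both reduced-rank estimators if its
right-hand side is multiplied by any constant smaller than $1$, even under the
hypotheses of Remark \ref{original}.

Let $m=n=2$, $r=1$, $0<s<1/3$ and $\ep=s^2$. Let $R$ be the rotation by an angle
$\theta$ with $2-2\cos\theta=s^2$, and put
\[
  H+\dH=\Sigma=\mathrm{diag}(1,s),\qquad H=\Sigma R.
\]
Both matrices have singular values $1$ and $s$, so $\de_1=1-s$. Since
$\dH=\Sigma(I_2-R)$ and $(I_2-R)(I_2-R)^t=s^2I_2$, we have $\|\dH\|_2=s$. Thus
$1-\rho_1=s^2/(1-s)^2<1/4$, and all hypotheses of Remark \ref{original} hold with
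$\kappa=2$. Take $U=V=I_2$, so that $H^tu_1=R^tv_1$. For $w_2=0$, formulas
(\ref{J}) and (\ref{J0}) give
\[
  \J(W)-\J_0(W)=2w_1(1-\cos\theta)=w_1s^2=w_1(1-s)^2(1-\rho_1).
\]
Here $w_1=1/(1+s^2)$ for $W_{r-MMSE}$ and $w_1=1$ for $W_{r-SVD}$. In both cases
$w_1(1-s)^2\to1$ as $s\to0$.

\section{Numerical Example} \label{numerical}
The example in \cite[Sec.6]{PY} has $m=n=4$, $r=3$, $\ep=4.928\cdot10^{-4}$,
$\|\dH\|_2=0.034$ and
\[
  (\ga_i)\approx(3.889,\,2.426,\,0.923,\,0.003),\qquad
  (\si_i)\approx(3.894,\,2.435,\,0.934,\,0.022).
\]
These rounded data give $(\de_1,\de_2,\de_3)\approx(1.468,\,1.454,\,0.931)$ and the
last column of Table \ref{tab}.

\begin{table}[ht]
\centering
\caption{Upper bounds on $|\J(W)-\J_0(W)|$} \label{tab}
\begin{tabular}{l|cc}\toprule
  Estimator & Reported in \cite{PY} & Bound (\ref{maineq})\\ \midrule
  $W_{r-MMSE}$ & $0.1404$ & $0.0024$\\
  $W_{r-SVD}$ & $0.1405$ & $0.0024$\\ \bottomrule
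\end{tabular}
\end{table}

For both estimators, \cite{PY} reports $\J\approx1.0013$, while (\ref{J0}) gives
$\J_0\approx1.0008$.\footnote{The arXiv version of \cite{PY} prints $1.008$ for
$\J_0$. Its own formulas give $1.0008$ on these data, so we take this to be a
misprint.} The actual difference is therefore about $0.0005$.

\section{Conclusion} \label{conclusion}
The main theorem of \cite{PY} follows from a term-by-term comparison of (\ref{J})
with (\ref{J0}), and this comparison needs no perturbation bound for singular
vectors. The resulting estimate has the optimal constant and holds at every noise
level. It also covers other truncated shrinkage estimators, such as truncated
ridge regression, whose weights are $w_i=\si_i/(\si_i^2+\eta)$ for $i\leq r$, with
$\eta>0$.

\appendix

\section{Proof of Lemma \ref{key}} \label{pd_lemma}
We write $u,v,\si,\ga,\de$ for $u_i,v_i,\si_i,\ga_i,\de_i$, and set
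\[
  S=\begin{pmatrix}0&H\\H^t&0\end{pmatrix},\qquad
  z=\begin{pmatrix}u\\v\end{pmatrix}.
\]

\paragraph{A scalar inequality}
The interval $(\si-\de,\si+\de)$ contains $\ga$ by Fact \ref{weyl}. By the
definition of $\de$, it contains neither $\ga_{i+1}$ nor, if $i>1$, $\ga_{i-1}$.
Being an interval, it therefore contains no point of
$\{0,\pm\ga_1,\dots,\pm\ga_m\}$ other than $\ga$. Hence $\de\leq\si$ and, by
Fact \ref{jw}, $|\si-\la|\geq\de$ for every eigenvalue $\la\neq\ga$ of $S$.

For real $\la$, the number
\[
  1-w\la=(1-w\si)\cdot1+w\si\cdot\frac{\si-\la}{\si}
\]
is a convex combination of $1$ and $(\si-\la)/\si$. Thus
$(1-w\la)^2\leq\max\{1,(\si-\la)^2/\de^2\}$, and in particular $(1-w\ga)^2\leq1$.
It follows that every eigenvalue $\la$ of $S$ satisfies
\begin{equation} \label{scalar}
  \left|(1-w\la)^2-(1-w\ga)^2\right|\leq\frac{(\si-\la)^2}{\de^2}.
\end{equation}
Indeed, for $\la=\ga$ the left-hand side vanishes. Otherwise the right-hand side is
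at least $1$, so both squares on the left lie in $[0,(\si-\la)^2/\de^2]$.

\paragraph{Summation over the spectrum}
Put
\[
  P=\|v-wH^tu\|^2,\quad Q=\|u-wHv\|^2,\quad
  a=\|(\dH)^tu\|^2,\quad b=\|(\dH)v\|^2.
\]
Since $Hv=\si u-(\dH)v$ and $H^tu=\si v-(\dH)^tu$, we have
\[
  \|z\|^2=2,\qquad \|z-wSz\|^2=P+Q,\qquad \|\si z-Sz\|^2=a+b.
\]
Expand $z$ in an orthonormal eigenbasis of $S$, multiply (\ref{scalar}) by the
square of the corresponding coefficient, and sum. This gives
\begin{equation} \label{sum}
  \left|P+Q-2(1-w\ga)^2\right|\leq\frac{a+b}{\de^2}.
\end{equation}

\paragraph{Elimination of $Q$}
We have
\[
  P=\|(1-w\si)v+w(\dH)^tu\|^2,\qquad Q=\|(1-w\si)u+w(\dH)v\|^2.
\]
On expanding, both contain the terms $(1-w\si)^2+2w(1-w\si)\,u^t(\dH)v$. As
$w\leq1/\si\leq1/\de$, we obtain
\begin{equation} \label{diff}
  |P-Q|=w^2|a-b|\leq\frac{|a-b|}{\de^2}.
\end{equation}
By (\ref{sum}), (\ref{diff}) and the triangle inequality,
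\[
  \left|P-(1-w\ga)^2\right|\leq\frac{a+b+|a-b|}{2\de^2}
  =\frac{\max\{a,b\}}{\de^2}\leq\frac{\|\dH\|_2^2}{\de^2},
\]
which is (\ref{keyeq}).

\section{Proof of Theorem \ref{main}} \label{pd_theorem}
Subtract (\ref{J0}) from (\ref{J}). The terms with $i>r$ equal $1$ in both sums, and
the terms $\ep w_i^2$ cancel. Applying Lemma \ref{key} for each $i\leq r$ gives
(\ref{maineq}).

Since $0<x_i<\si_i^{-1}$, this bound covers $W_{r-MMSE}$ and $W_{r-SVD}$. Because
$\sum_{j=1}^m(w_i\ga_j+1)^2\geq m$, it implies (\ref{claim1}) and (\ref{claim2}) with
right-hand sides divided by $2m$.

Finally, (\ref{J}) gives
\[
  \J(W_{MMSE})-\J(W_{r-MMSE})
  =\sum_{i=r+1}^m\left[\|x_iH^tu_i-v_i\|^2+\ep x_i^2-1\right].
\]
Since $Hn_j=\ga_jm_j$, the coordinates of $x_iH^tu_i-v_i$ in the orthonormal basis
$n_1,\dots,n_m$ are $x_i\ga_jk_{i,j}-l_{j,i}$. The difference above is therefore the
left-hand side of (\ref{claim3}) minus its right-hand side, which proves the last
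assertion.

\section{Known Results Used} \label{known}
\begin{fact}[{Weyl's inequality \cite[Th.3.3.16]{Horn1991}}] \label{weyl}
  $|\si_i-\ga_i|\leq\|\dH\|_2$ for $i=1,\dots,m$.
\end{fact}
Indeed, $\ga_i$ is the maximum, over $i$-dimensional subspaces of $\mathbb{R}^m$, of
the minimum of $\|H\xi\|$ over the unit vectors $\xi$ of the subspace. Replacing $H$
by $H+\dH$ changes each $\|H\xi\|$ by at most $\|\dH\|_2$.

\begin{fact}[{Jordan--Wielandt matrix \cite[Th.I.4.2]{Stewart1990}}] \label{jw}
  The matrix $S=\left(\begin{smallmatrix}0&H\\H^t&0\end{smallmatrix}\right)$ has an
  orthonormal eigenbasis, and its eigenvalues belong to
  $\{0,\pm\ga_1,\dots,\pm\ga_m\}$.
\end{fact}
Indeed, such a basis consists of the vectors $(m_j^t,\pm n_j^t)^t/\sqrt{2}$ for
$j\leq m$, with eigenvalues $\pm\ga_j$, and the vectors $(m_j^t,0)^t$ for
$m<j\leq n$, with eigenvalue $0$.

\end{document}
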